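\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assert}{Assertion}

\newcommand{\qed}{\hfill $\Box$ \medbreak}
\newenvironment{proof}{\noindent {\bf Proof.}}{\qed}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\def\cI{{\cal I}}
\def\cG{{\cal G}}

\title{Tight Memory Bounds for Collaborative Search\\ with Homing and an Unknown Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the search problem of Feinerman, Korman, Lotker and Sereni, $k$ agents leave a common source on the grid and look, without communicating, for a treasure at an unknown distance $D$. Their paper proposes to seek a tradeoff between running time and memory. We determine this tradeoff for agents that are probabilistic finite automata, can return to the source, receive no cue from the environment, and must cope with all $k,D\le N$. Suppose that non-zero transition probabilities are at least $2^{-\ell}$, where $\ell=\infty$ is allowed, and let $2^{15}\le\rho\le N^{1/30}$. Then the least number of states that gives expected time at most $\rho\log N\cdot(D+D^2/k)$ is
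\[
\Theta\left(\frac{\log N}{\log\rho}\left(1+\frac{\log N}{\ell}\right)\right).
\]
No amount of memory removes the factor $\log N$ from the running time. Optimal search therefore takes $2\log\log N\pm O(1)$ bits with fair coins, and $\log\log N\pm O(1)$ bits with arbitrary coins.

If $k$ is known, the same number of states suffices for expected time $\rho\,(D+D^2/k)$, and it is necessary when $k=1$. In the worst case over $k$, this closes the gap between $\log\log N$ and $3\log\log N$ in the selection complexity of Lenzen, Lynch, Newport and Radeva. Finally, suppose that the probabilities are multiples of $2^{-\ell}$ (no restriction if $\ell=\infty$) and that one automaton must achieve time $\rho\,(D+D^2/k)$ for all $N^{2/5}\le k\le N$. Then the lower bound holds even for success probability $1/2$, and even if the agents have unlimited memory and communication within distance $\sqrt N$ of the source.
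\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation:}
Feinerman, Korman, Lotker and Sereni~\cite{FKLS12} modeled the foraging of desert ants by $k$ identical probabilistic agents that start at one node of the grid and cannot communicate. A treasure at distance $D$ cannot be found in expected time less than $\Omega(D+D^2/k)$, and an algorithm is called $\Phi$-competitive if it needs at most $\Phi\cdot(D+D^2/k)$. They showed that agents that know $k$ can be $O(1)$-competitive, whereas a \emph{uniform} algorithm, which has no information on $k$, loses an essentially logarithmic factor. In their conclusion they proposed to relate the running time to the memory of an agent. The appeal of such a relation is that the speed of a colony can be observed, while the internal states of an ant are hard to count.

Two lower bounds followed. Feinerman and Korman~\cite{FK12,FK17} bounded the advice that agents need when they leave the source. For $0<\epsilon\le1$, being $O(\log^{1-\epsilon}k)$-competitive takes $\epsilon\log\log k-O(1)$ bits of advice, and hence of memory. This method gives nothing for competitiveness $\log^{1+\epsilon}k$ or worse, where no advice is needed. Lenzen, Lynch, Newport and Radeva~\cite{LLNR14} modeled an agent as an automaton with $S$ states that can return to the source and whose non-zero probabilities are at least $2^{-\ell}$. They defined its \emph{selection complexity} to be $\chi=\log S+\log\ell$. If $\chi\le\log\log D-\omega(1)$, then polynomially many agents need time $D^{2-o(1)}$. This threshold is correct when $D$ is known. For unknown $D$ and known $k$, their optimal-time algorithm has $\chi\le3\log\log D+O(1)$.

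Neither lower bound measures the working memory needed to search at many distances. An agent can walk a distance of about $L$ by tossing a coin of bias $1/L$, and about $\log L$ states simulate this coin from fair ones. Providing a separate coin for each of $\log N$ distance scales takes about $\log^2N$ states. A cleverer automaton might share states between scales, or combine a few behaviors to produce many scales. We show that, in the settings below, this saves at most a constant factor.

\paragraph{Our Results:}
We use the automaton model of~\cite{LLNR14}. Since the memory is finite, we fix a range $k,D\le N$, on which the automaton may depend. Logarithms are binary, $N$ is large, and we write
\[
\Lambda=\log N\cdot\left(1+\frac{\log N}{\ell}\right).
\]
For $2^{15}\le\rho\le N^{1/30}$ we prove the following.

\begin{enumerate}
\item \emph{Unknown $k$.} The least number of states of a uniform $(\rho\log N)$-competitive algorithm is $\Theta(\Lambda/\log\rho)$ (Theorems~\ref{thm:up-unif} and~\ref{thm:low-unif}). Every uniform algorithm has competitiveness $\Omega(\log N)$ on this range, by the argument of~\cite{FKLS12}. So the memory is determined to within $O(1)$ bits, from optimal up to polynomial competitiveness. Table~\ref{tab} lists some cases.

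\item \emph{Known $k$.} For each $k\le N$ there is a $\rho$-competitive algorithm with $O(\Lambda/\log\rho)$ states, and for $k=1$ this many are necessary (Theorems~\ref{thm:up-known} and~\ref{thm:low-one}). Thus, in the worst case over $k$, optimal search for all $D\le N$ has selection complexity $2\log\log N\pm O(1)$. We claim no lower bound for an automaton built for one particular $k\ge2$.

\item \emph{Communication near the source.} Let a supervisor that knows $k$ and sees the entire past control all agents within distance $\sqrt N$ of the source. Farther out, the agents follow an automaton that does not depend on $k$ and whose probabilities are multiples of $2^{-\ell}$ (arbitrary if $\ell=\infty$). Then $\rho$-competitive search takes $\Theta(\Lambda/\log\rho)$ states (Corollary~\ref{cor:up-sup} and Theorem~\ref{thm:low-sup}). The lower bound needs only success probability $1/2$ and only colonies of size $k\ge N^{2/5}$. In particular, it holds with unlimited advice.
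\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Competitiveness & Fair coins ($\ell=1$) & Arbitrary coins ($\ell=\infty$)\\
\hline
$O(\log N)$ & $2\log\log N$ & $\log\log N$\\
$\log^2N$ & $2\log\log N-\log\log\log N$ & $\log\log N-\log\log\log N$\\
$2^{\log^\gamma N}$, $0<\gamma<1$ & $(2-\gamma)\log\log N$ & $(1-\gamma)\log\log N$\\
$N^\epsilon$, $0<\epsilon\le1/30$ & $\log\log N+\log(1/\epsilon)$ & $\log(1/\epsilon)$\\
\hline
\end{tabular}
\caption{Bits of memory that are necessary and sufficient for uniform search with $k,D\le N$, up to an additive constant. Here $\gamma$ and $\epsilon$ are fixed.}\label{tab}
\end{table}

Lenzen et al.\ also asked how memory compares with finer probabilities. In the three settings where our bounds are tight, only the product $S\ell$ matters as long as $\ell\le\log N$, and larger $\ell$ saves at most a constant factor.

The lower bounds share one proof, which looks at a single coordinate of the agent. The time spent in successive columns of the grid is governed by the powers of one non-negative matrix, whose eigenvalues near $1$ we regard as the distance scales of the automaton. A determinant estimate shows that only $O(S/(1+\log N/\ell))$ scales lie in the relevant range. A contour integral shows that all the distances well separated from these scales, taken together, receive only a small fraction of the agent's time. The adversary hides the treasure at such a distance.

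\paragraph{Related Work:}
The model of~\cite{FKLS12} extends the cow-path problem~\cite{BCR93} to many agents. The works closest to ours are~\cite{FK12,FK17,LLNR14}, discussed above. Emek, Langner, Uitto and Wattenhofer~\cite{ELUW13} showed that constant memory gives time $O(D+D^2/k)$ with high probability if agents can communicate wherever they meet. Our third result shows that communication near the source cannot have this effect. Cohen, Emek, Louidor and Uitto~\cite{CELU17} proved that one finite automaton without homing has infinite expected hitting time for some target, already on the line. Assertion~\ref{as:home} is a finite-range form of that fact. Clementi, d'Amore, Giakkoupis and Natale~\cite{CDGN20} showed that at least polylogarithmically many L\'evy walks with random exponents come within polylogarithmic factors of the optimal time.

Boczkowski et al.~\cite{BGKLR18} and Guinard and Korman~\cite{GK20} studied random walks on the $n$-cycle with $j$ step lengths, for which the best cover time is $n^{1+1/(2j-1)}$ up to polylogarithmic factors. The idea that a gap between consecutive scales causes inefficiency appears in their work. There the scales are part of the definition of the walk, whereas we must extract them from an arbitrary automaton.

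Our algorithms combine known parts: the L-shaped trips and simulated coins of~\cite{LLNR14}, the Weierstrassian length distribution used in~\cite{BGKLR18,GK20}, and a probabilistic counter in the manner of Morris~\cite{M78}. In the lower bounds, comparing many values of $k$ at one common time is the idea of~\cite{FKLS12}. The matrix-geometric formula and its factorization come from queueing theory~\cite{N81,LR99}. Leighton and Rivest~\cite{LR86} used spanning-tree formulas to bound the power of finite memory, and the need for poles at every scale is a familiar theme in rational approximation~\cite{N64}.

\section{Preliminaries}

The agents start at the \emph{source} $(0,0)$ of $\mathbb{Z}^2$, and the treasure is at hop distance $D\ge1$ from it. Each agent independently runs a copy of one automaton with $S$ states and a fixed initial state. In a \emph{step} from state $q$, it performs action $a$ and enters state $q'$ with probability $P_a(q,q')$. There are three kinds of action.
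\begin{itemize}
\item A \emph{move} $\rightarrow,\leftarrow,\uparrow$ or $\downarrow$ crosses one edge in one time unit.
\item An \emph{idle} action is internal computation and takes no time.
\item The \emph{home} action takes the agent to the source along a shortest path, at unit speed. The edges of this walk are not counted as moves.
\end{itemize}
The treasure is found when an agent visits its node, possibly while walking home. Agents sense nothing else and have no clock. In~\cite{LLNR14} the walk home is free and does not detect the treasure. Our results carry over to that convention, up to a factor $2$ in time.

The automaton has \emph{precision} $\ell$ if every non-zero $P_a(q,q')$ is at least $2^{-\ell}$. It is \emph{$\ell$-bit} if, moreover, every $P_a(q,q')$ is a multiple of $2^{-\ell}$. Here $\ell$ is a positive integer or $\infty$, and for $\ell=\infty$ both conditions are void.

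An algorithm is \emph{$\Phi$-competitive for $k$} if, for every treasure with $D\le N$, the $k$ agents find it in expected time at most $\Phi\cdot(D+D^2/k)$. It is \emph{weakly $\Phi$-competitive for $k$} if they find it within twice this time with probability at least $1/2$. The first property implies the second, by Markov's inequality. A \emph{uniform} algorithm is a single automaton that has the stated competitiveness for all $1\le k\le N$.

A \emph{supervised} algorithm consists of one automaton, used for all $k$, and a randomized supervisor with unlimited memory. The supervisor knows $k$ and the past positions and states of all agents. It knows neither the position of the treasure nor future coin tosses. Whenever an agent is within distance $\sqrt N$ of the source, the supervisor may overwrite its state, hold it in place, or steer it at unit speed. An oracle that chooses the initial states, as in~\cite{FK17}, is a special case.

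Throughout, $N$ exceeds a large absolute constant, and all implied constants are absolute.

\section{Upper Bounds}

Let $2^{15}\le\rho\le N^{1/30}$, and set
\[
b=\left\lfloor\frac{\log\rho-11}{4}\right\rfloor,\qquad B=2^b,\qquad J=\left\lceil\frac{\log N}{b}\right\rceil,\qquad L_j=B^{\min\{j,J\}}\quad(j\ge1).
\]
Then $b\ge1$, $b=\Theta(\log\rho)$, $2^{11}B^4\le\rho$ and $J\le2\log N/b$. Given $D\le N$, let $j^*$ be the least index with $L_{j^*}\ge D$, so that $L_{j^*}\le BD$.

In a \emph{trip of scale $L$}, an agent chooses left or right by a fair coin and walks in that direction, stopping before each move with probability $1/L$. It then does the same vertically, and goes home. The expected duration is at most $4L$. The trip \emph{succeeds} if its outward path contains the treasure, which it then reaches after exactly $D$ moves. If $L\ge\max\{D,2\}$, the success probability is at least
\begin{equation}\label{eq:trip}
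\frac14\cdot\frac1L\left(1-\frac1L\right)^{D}\ge\frac1{16L}.
\end{equation}
For any $L$, fixed or random, it is at most $1/2$, because one direction has to be guessed. Conditioning on failure therefore at most doubles the expected duration.

An $\ell$-bit automaton simulates a coin of bias $2^{-i}$ by a chain of $O(1+i/\ell)$ idle steps. Each algorithm below stores an index $j\le J$ and, for each $j$, uses $O(1)$ such coins with $i=O(\log N)$. It thus has $O(J(1+\log N/\ell))=O(\Lambda/\log\rho)$ states.

\subsection{Known Number of Agents}

\begin{theorem}\label{thm:up-known}
Let $2^{15}\le\rho\le N^{1/30}$. For each $k\le N$, there is an $\ell$-bit automaton with $O(\Lambda/\log\rho)$ states that is $\rho$-competitive for $k$.
\end{theorem}
\begin{proof}
Let $\kappa$ be the largest power of two not exceeding $k$, and let $n_j=32B^2L_j/\kappa$.
\begin{quote}
{\bf Algorithm 1.} Start in stage $1$. In stage $j$, repeatedly choose between passing to stage $j+1$, with probability $1/(1+n_j)$, and making a trip of scale $L_j$.
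\end{quote}
All stages $j\ge J$ are identical and share their states. The odds between the two options are $1:2^{-i}$ for some $i=O(\log N)$. To realize them, toss a fair coin. On heads take the likelier option. On tails take the other option with probability $2^{-i}$, and otherwise start again.

For the analysis, let all agents run forever. By~\eqref{eq:trip}, an agent completes a stage $j\ge j^*$ without a successful trip with probability at most $(1+n_j/(16L_j))^{-1}=(1+2B^2/\kappa)^{-1}$. All $k$ agents do so with probability at most $1/(2B^2)$, independently for different stages. If $Y$ is the first stage in which some agent succeeds, then $\Prob(Y\ge j^*+i)\le(2B^2)^{-i}$.

Condition on which agents succeed in which stages, and follow the lowest-numbered agent that succeeds in stage $Y$. In stage $j$, it makes some failed trips and then either succeeds or leaves the stage. The number of these trips is independent of which outcome occurs, and has mean at most $n_j$. Each of them lasts at most $8L_j$ in expectation. The expected running time is thus at most
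\[
D+\sum_{j\ge1}8L_jn_j\Prob(Y\ge j)\le D+\frac{256B^2}{\kappa}L_{j^*}^2\left(\frac43+\sum_{i\ge1}2^{-i}\right)\le D+\frac{2^{11}B^4D^2}{k}.
\]
\end{proof}

A supervisor can keep the stage counters and hand each agent, at the source, the scale of its next trip. The automaton then no longer depends on $k$.

\begin{corollary}\label{cor:up-sup}
Let $2^{15}\le\rho\le N^{1/30}$. There is a supervised algorithm that is $\rho$-competitive for all $k\le N$ and whose automaton is $\ell$-bit with $O(\Lambda/\log\rho)$ states.
\end{corollary}

\subsection{Unknown Number of Agents}

\begin{theorem}\label{thm:up-unif}
Let $2^{15}\le\rho\le N^{1/30}$. There is a uniform $(\rho\log N)$-competitive algorithm that is $\ell$-bit and has $O(\Lambda/\log\rho)$ states.
\end{theorem}
\begin{proof}
Here nothing is remembered from one trip to the next.
\begin{quote}
{\bf Algorithm 2.} Repeat the following forever. Set $j=1$. While $j<J$ and a coin of bias $1/B$ shows heads, increase $j$ by one. Then make a trip of scale $L_j$.
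\end{quote}
The index $j$ is chosen with probability between $B^{1-j}/2$ and $B^{1-j}$. Hence a trip has expected duration at most $4JB$, and by~\eqref{eq:trip} it succeeds with probability
\[
\pi\ge\frac{B}{2L_{j^*}}\cdot\frac1{16L_{j^*}}\ge\frac1{32BD^2}.
\]
Condition on which trips succeed, and follow an agent with the fewest failures before its first success. The mean of this least number of failures is $1/((1-\pi)^{-k}-1)\le1/(k\pi)$. Each failed trip lasts at most $8JB$ in expectation. The expected running time is therefore at most $D+256JB^2D^2/k$, and $256JB^2\le\rho\log N$.
\end{proof}

\section{Lower Bounds}

Nothing depends on the treasure until it is found. We therefore study executions with no treasure, and write $T_u$ for the first time that node $u$ is visited. The first three subsections develop the tools, and apply with or without a supervisor.

\subsection{Where the Agents Spend their Time}

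Let $x_0=\lfloor\sqrt N\rfloor$, and call column $x_0+1+z$ \emph{level} $z$. A \emph{sortie} starts when an agent moves from column $x_0$ to level $0$. It ends when the agent moves back to column $x_0$ or chooses the home action. During a sortie the agent is out of the supervisor's reach.

We discount time by a factor $\beta$, and consider two situations.
\begin{itemize}
\item[(I)] The automaton has precision $\ell$, a home action can be reached from every state, and $\beta\in\{1-1/N,\,1\}$.
\item[(II)] The automaton is $\ell$-bit, and $\beta=1-1/N$.
\end{itemize}
Suppose that some sorties are \emph{selected}, each on the basis of the history up to its start. If $\beta=1$, we require their expected number to be finite. Give weight $\beta^t$ to a move that starts at time $t$. Let $p(z)$ be the expected total weight of the moves made from level $z$ during selected sorties. We call $p$ a \emph{profile}, and write $\|p\|=\sum_{z\ge0}p(z)$.

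\begin{assert}\label{as:matrix}
In situations (I) and (II) there is a non-negative matrix $R$, of order at most $S$ and spectral radius less than $1$, that depends only on the automaton and $\beta$, such that every profile has the form $p(z)=\alpha R^zw$ with non-negative vectors $\alpha$ and $w$.
\end{assert}
\begin{proof}
Call a state \emph{live} if some sequence of idle steps from it, possibly empty, can be followed by a move. A sortie that enters any other state makes no further move. Define the following matrices, restricted to the live states:
\[
A_+=\beta P_\rightarrow,\qquad A_-=\beta P_\leftarrow,\qquad A_0=P_{\rm idle}+\beta(P_\uparrow+P_\downarrow),\qquad A=A_++A_0+A_-.
\]
The matrix $A$ is substochastic, and from every state one can reach a row whose sum is less than $1$. Hence $\sum_iA^i$ is finite.

Read a word $\omega$ over $\{+,0,-\}$ as a path with increments $1,0,-1$, and let $A_\omega$ be the corresponding product of matrices. Call $\omega$ \emph{balanced} if its path ends at its starting height and never goes below it. Let $H$ be the sum of $A_\omega$ over all balanced words, including the empty one, and put $R=A_+H$.

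A path from height $0$ to height $z$ that stays non-negative splits uniquely, at its last visits to the heights $0,\dots,z-1$, into $z+1$ balanced words separated by the letter $+$. The sum of $A_\omega$ over these paths is therefore $HR^z$. Since $H\ge I$ entrywise, we get $\sum_zR^z\le\sum_zHR^z\le\sum_iA^i$, so the spectral radius of $R$ is less than $1$.

Let $\alpha_0(q)$ be the expected sum of $\beta^t$ over the selected sorties that start in state $q$, where $t$ is the starting time. Let $w(q)$ be the probability that a step from $q$ is a move. Given the history up to its start, a sortie is a fresh run of the automaton. Hence $p(z)=\alpha_0HR^zw$, and we take $\alpha=\alpha_0H$.
\end{proof}

Splitting the non-empty balanced words according to their last letter gives $H=I+HA_0+HA_+HA_-$. Multiplying by $A_+$, we obtain
\begin{equation}\label{eq:quad}
R=A_++RA_0+R^2A_-,
\end{equation}
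which can be rewritten as
\begin{equation}\label{eq:factor}
I-A=(I-R)(I-U),\qquad\mbox{where }U=A_0+A_-+A_+HA_-.
\end{equation}
The matrix $HA_-$ describes the first passage to the level below, so it is substochastic. Therefore $U$ is substochastic too.

To measure the time spent at distance about $1/s$, we use
\begin{equation}\label{eq:F}
F(s)=\sum_{z\ge0}p(z)\,\frac{(z+1)s}{(1+s)^{z+2}},\qquad\mbox{which satisfies}\quad\int_0^\infty F(s)\,\frac{ds}{s}=\|p\|.
\end{equation}
Sets of values of $s$ are always measured by $ds/s$. For an integer $r$, let $W_r$ be the square $\{(x,y):2r<x\le3r,\ 0<y\le r\}$. It has $r^2$ nodes, all within distance $4r$ of the source.

\begin{assert}\label{as:visits}
Let $r\ge N^{0.7}$. Let $V$ be the expected number of nodes of $W_r$ visited during selected sorties or the walks home that end them. If $\beta=1-1/N$, count only visits made by time $N$. Then $F(s)\ge c_1V$ for all $s\in[1/r,4/r]$, where $c_1=e^{-17}/24$.
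\end{assert}
\begin{proof}
A move into $W_r$ starts from a column in $[r,4r]$. A walk home that meets $W_r$ visits at most $2r$ of its nodes, and the sortie before it has made a move from each of the columns $r,\dots,2r-1$. So the number of counted nodes is at most three times the number of moves made from columns in $[r,4r]$ during selected sorties (before time $N$, if $\beta<1$). Each such move has weight at least $1/4$. These columns thus contribute at least $V/12$ to $\|p\|$. Their levels satisfy $r/2\le z+1\le4r$, so the coefficient of $p(z)$ in~\eqref{eq:F} is at least $e^{-17}/2$.
\end{proof}

\subsection{Small Automata have Few Scales}

Write the eigenvalues of $R$, with multiplicity, as $1-\sigma_1,1-\sigma_2,\dots$. Each $\sigma_j$ has positive real part and modulus at most $2$. We think of the numbers $1/|\sigma_j|$ as the distance scales of the automaton. Call $\sigma_j$ \emph{relevant} if $N^{-0.9}\le|\sigma_j|\le N^{-0.6}$. This range excludes the scale $\sqrt N$ of a simple random walk and the scale $N$ of a straight line, both of which cost only $O(1)$ states when $\beta=1-1/N$.

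\begin{assert}\label{as:count}
In situations (I) and (II), the number of relevant $\sigma_j$ is at most $\min\{S,\ 200\,S\ell/\log N\}$.
\end{assert}
\begin{proof}
The bound $S$ is clear, so let $\ell$ be finite. The matrix $R$ is block triangular with respect to the strongly connected components of the graph of $A$. Its diagonal block on a component $C$ is obtained by applying the construction above to the restrictions of $A_+,A_0,A_-$ to $C$. We restrict all matrices to one component $C$, with $n$ states and $m$ relevant values, and show that $m\le200\,n\ell/\log N$.

Since $|\det(I-U)|\le2^n$, identity~\eqref{eq:factor} gives
\begin{equation}\label{eq:det}
\det(I-A)\le2^n\prod_j|\sigma_j|\le4^nN^{-0.6m}.
\end{equation}
We bound the left side from below by the matrix-tree theorem (see, e.g.,~\cite{C82}). Add a vertex $\partial$, give the arc $(q,q')$ weight $A(q,q')$, and give the arc $(q,\partial)$ weight $1-\sum_{q'}A(q,q')$. The theorem says that $\det(I-A)$ is the sum, over all spanning trees directed towards $\partial$, of the product of their arc weights. Non-zero entries of $A$ are at least $2^{-\ell-1}$.

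Call $C$ \emph{closed} if no transition from $C$ leaves $C$ or uses the home action. If $C$ is not closed, some arc to $\partial$ has weight at least $2^{-\ell}$. Since $C$ is strongly connected, $\det(I-A)\ge2^{-n(\ell+1)}$. Then~\eqref{eq:det} gives $0.6\,m\log N\le4n\ell$, as required.

Suppose now that $C$ is closed. This is possible only in situation (II). As $C$ is live and closed, it contains a move, so some arc to $\partial$ has weight at least $2^{-\ell}/N$. Therefore
\begin{equation}\label{eq:closed}
\det(I-A)\ge2^{-n(\ell+1)}/N,
\end{equation}
and $0.6\,m\log N\le4n\ell+\log N$. This suffices if $n\ell\ge(\log N)/100$.

It remains to treat a closed component with $n\ell<(\log N)/100$, for which we show that $m=0$. Put $\beta=1-\lambda$, regard $\lambda$ as a variable, and define the polynomial
\[
f(\lambda,\sigma)=\det\left((1-\sigma)I-A_+-(1-\sigma)A_0-(1-\sigma)^2A_-\right).
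\]
Multiplying~\eqref{eq:quad} by a left eigenvector of $R$ shows that $f(1/N,\sigma_j)=0$ for every $j$. The coefficients of $f$ are multiples of $2^{-n\ell}$. In each row of the matrix, the absolute values of all coefficients sum to at most $10$. Hence those of $f$ sum to at most $10^n\le N^{0.04}$. Also $f(0,0)=0$, because $C$ is closed. Together with~\eqref{eq:closed}, this gives
\[
N^{-1.02}\le f(1/N,0)\le N^{-0.96}.
\]
Let $\gamma$ be the coefficient of the monomial $\sigma$ in $f$. Every other monomial that involves $\sigma$ is divisible by $\lambda\sigma$ or by $\sigma^2$. So, for $N^{-0.9}\le|\sigma|\le N^{-0.6}$,
\[
\left|f(1/N,\sigma)-f(1/N,0)-\gamma\sigma\right|\le N^{-1.16}.
\]
If $\gamma=0$, then $|f(1/N,\sigma)|\ge N^{-1.02}-N^{-1.16}>0$. If $\gamma\ne0$, then $|\gamma|\ge2^{-n\ell}\ge N^{-0.01}$, and $|f(1/N,\sigma)|\ge N^{-0.91}-N^{-0.96}-N^{-1.16}>0$. Hence no $\sigma_j$ is relevant.
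\end{proof}

\subsection{Little Time is Spent between the Scales}

For $s>0$, define
\[
\eta(s)=\sum_j\min\left\{\frac{s}{|\sigma_j|},\frac{|\sigma_j|}{s}\right\},
\]
which is small when $1/s$ is far from all scales of the automaton. The next assertion is the main step. It compares $F(s)$ with other values of $F$, and not merely with $\|p\|$. This is what allows the cost of small memory to multiply the cost of not knowing $k$.

\begin{assert}\label{as:gap}
In situations (I) and (II), let $M\ge20$ and $\eta(s)\le1/M$. Then every profile satisfies
\[
F(s)\le\frac{10}{M}\left(F(Ms)+F(s/M)\right).
\]
\end{assert}
\begin{proof}
Let $X(\zeta)=(1+\zeta)I-R$ and $h(\zeta)=\alpha X(\zeta)^{-1}w$. For $\zeta\ge0$ we have $h(\zeta)=\sum_zp(z)(1+\zeta)^{-z-1}$. So $F$ extends to the rational function
\[
F(\zeta)=-\zeta h'(\zeta)=\frac{\zeta\,\alpha\,({\rm adj}\,X(\zeta))^2\,w}{\prod_j(\zeta+\sigma_j)^2}.
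\]

We first check that the numerator is a polynomial with non-negative coefficients. A principal submatrix of $R$ has spectral radius less than $1$. So each principal minor of $X(\zeta)$ is a monic real polynomial with all its roots in the open left half-plane. Such a polynomial has non-negative coefficients. By the Leibniz expansion, the $(q,q')$ entry of ${\rm adj}\,X$ is a sum over the simple paths from $q$ to $q'$. A path contributes the product of the entries of $R$ along it, times the principal minor of $X$ on the states off the path. This proves the claim.

Since $\eta(s)<1$, no $|\sigma_j|$ equals $s$. Put
\[
\Gamma(\zeta)=\prod_{|\sigma_j|<s}\left(1+\frac{\sigma_j}{\zeta}\right)\prod_{|\sigma_j|>s}\left(1+\frac{\zeta}{\sigma_j}\right),\qquad G=F\,\Gamma^2 .
\]
The non-real $\sigma_j$ come in conjugate pairs. So $\Gamma$ is $\prod_j(\zeta+\sigma_j)$ divided by a real constant and a power of $\zeta$. Hence $G(\zeta)=\sum_{i\in\mathbb{Z}}g_i\zeta^i$ is a Laurent polynomial with all $g_i\ge0$. On the circle $|\zeta|=s$ we therefore have
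\[
|G(\zeta)|\le G(s)\qquad\mbox{and}\qquad|\Gamma(\zeta)^{-2}-1|\le(1-\eta(s))^{-2}-1\le\frac18 .
\]

The average of $F$ over this circle is $-\frac1{2\pi{\rm i}}\oint h'(\zeta)\,d\zeta=0$, and the average of $G$ is $g_0$. Thus $g_0$ is the average of $G-F=G\cdot(1-\Gamma^{-2})$, so $g_0\le G(s)/8$. Every other term of $G$ grows by a factor of at least $M$ when $s$ is replaced by one of $Ms$ and $s/M$. Consequently
\[
\frac78\,G(s)\le\sum_{i\ne0}g_is^i\le\frac{G(Ms)+G(s/M)}{M}.
\]
At the points $Ms$ and $s/M$ we have $|\Gamma|\le e^{M\eta(s)}\le e$, and so $G\le e^2F$ there. Finally, $F(s)\le\frac98G(s)$ and $\frac97e^2<10$.
\end{proof}

Let $\cI=[N^{-0.8},N^{-0.7}]$, an interval of measure $(\ln N)/10$, and let $c_0=1/64000$.

\begin{assert}\label{as:main}
In situations (I) and (II), let $20\le M\le N^{1/20}$ and $S\le c_0\Lambda/\log M$. Then the set $\cG=\{s\in\cI:\eta(s)\le1/M\}$ has at least three quarters of the measure of $\cI$, and every profile satisfies
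\[
\int_\cG F(s)\,\frac{ds}{s}\le\frac{20}{M}\,\|p\|.
\]
\end{assert}
\begin{proof}
The inequality follows by integrating Assertion~\ref{as:gap} over $\cG$ and using~\eqref{eq:F}, since $ds/s$ is invariant under scaling.

By Assertion~\ref{as:count}, the number $m$ of relevant $\sigma_j$ satisfies
\[
m\le\frac{400\,S}{1+\log N/\ell}\le\frac{400\,c_0\ln N}{\ln M}.
\]
For $s\in\cI$, the other $\sigma_j$ contribute at most $SN^{-0.1}$ to $\eta(s)$. This is at most $1/(2M)$, because $S\le\Lambda\le2\log^2N$. Hence every $s\in\cI\setminus\cG$ satisfies
\[
\sum_{\sigma_j\ {\rm relevant}}\min\left\{1,\ \frac{2Ms}{|\sigma_j|},\ \frac{2M|\sigma_j|}{s}\right\}\ge1.
\]
Each summand has integral $2\ln(2M)+2\le4\ln M$ over $(0,\infty)$ with respect to $ds/s$. The measure of $\cI\setminus\cG$ is thus at most $4m\ln M\le(\ln N)/40$.
\end{proof}

We need one more fact, proved in the Appendix. It shows that finite expected time puts us in situation (I).

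\begin{assert}\label{as:home}
Let $S\le N/4$, and suppose that one unsupervised agent reaches each of $(N,0)$ and $(-N,0)$ in finite expected time. Then a home action can be reached from every state that is reachable from the initial state.
\end{assert}

\paragraph{Common setting of the three proofs:}
Given $2\le\rho\le N^{1/30}$, we set $M=2^{17}\rho/c_1$. Then $20\le M\le N^{1/20}$ and $\log M=O(\log\rho)$. In each proof we assume that $S\le c_0\Lambda/\log M$ and reach a contradiction. In the unsupervised cases we first delete the unreachable states.

For $s\in\cI$ and a competitiveness $2\le\Phi\le N^{1/30}\log N$, we put
\[
r(s)=\lceil1/s\rceil\qquad\mbox{and}\qquad k(s)=\lceil64\,\Phi\,r(s)^2/N\rceil .
\]
Writing $r=r(s)$ and $k=k(s)$, we have
\[
[s,2s]\subseteq[1/r,4/r],\qquad N^{2/5}\le k\le N,\qquad kN\le128\,\Phi r^2 .
\]
Every node of $W_r$ has $D\le4r\le N$ and $2\Phi(D+D^2/k)\le8\Phi r+N/2\le N$. Therefore:
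\begin{itemize}
\item[$(*)$] If the algorithm is weakly $\Phi$-competitive for $k$, then by time $N$ the $k$ agents visit at least $r^2/2$ nodes of $W_r$ in expectation.
\end{itemize}
Also, $\cI$ is covered by $\lceil(\log N)/10\rceil$ intervals $[s,2s]$ with $s\in\cI$. As $(\ln2)/2>1/4$, averaging gives:
\begin{itemize}
\item[$(**)$] A subset of $\cI$ with at least half its measure meets some interval $[s,2s]$, $s\in\cI$, in measure at least $1/4$.
\end{itemize}

\subsection{A Tight Lower Bound for Uniform Algorithms}

\begin{theorem}\label{thm:low-unif}
Let $2\le\rho\le N^{1/30}$. Every uniform $(\rho\log N)$-competitive algorithm of precision $\ell$ has $\Omega(\Lambda/\log\rho)$ states. For $\ell$-bit automata, the same holds under weak competitiveness.
\end{theorem}
\begin{proof}
Let $\Phi=\rho\log N$ and $\beta=1-1/N$. In the first case we are in situation (I), by Assertion~\ref{as:home} and the guarantee for $k=1$. In the second case we are in situation (II).

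Select all sorties of one agent. The resulting profile does not depend on $k$, and $\|p\|\le\sum_{t\ge0}\beta^t=N$. Fix $s\in\cI$, and let $r=r(s)$ and $k=k(s)$. By $(*)$ and symmetry among the agents, our agent visits at least $r^2/(2k)\ge N/(256\Phi)$ nodes of $W_r$ by time $N$, in expectation. Assertion~\ref{as:visits} yields
\begin{equation}\label{eq:everywhere}
F(s)\ge\frac{c_1N}{256\,\Phi}\qquad\mbox{for all }s\in\cI.
\end{equation}
The set $\cG$ has measure at least $(3\ln N)/40\ge(\log N)/20$. Assertion~\ref{as:main} now gives
\[
\frac{\log N}{20}\cdot\frac{c_1N}{256\,\rho\log N}\le\frac{20N}{M}.
\]
So $M\le102400\,\rho/c_1$, contradicting the choice of $M$.
\end{proof}

Inequality~\eqref{eq:everywhere} does not use the bound on memory. Integrating it over $\cI$ and using~\eqref{eq:F} gives $\Phi=\Omega(\log N)$ for all uniform algorithms, which is the argument of~\cite{FKLS12}.

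\subsection{A Tight Lower Bound for a Single Agent}

\begin{theorem}\label{thm:low-one}
Let $2\le\rho\le N^{1/30}$. Every automaton of precision $\ell$ that is $\rho$-competitive for $k=1$ has $\Omega(\Lambda/\log\rho)$ states.
\end{theorem}
\begin{proof}
Let $\beta=1$. By Assertion~\ref{as:home}, both the automaton and its left-right mirror image are in situation (I). Apply Assertion~\ref{as:main} to each of them. The intersection of the two sets $\cG$ has at least half the measure of $\cI$. Choose $s$ for this intersection as in $(**)$, and let $r=r(s)$.

Let $W_r'$ be the mirror image of $W_r$. For $u\in W_r'$ and $v\in W_r$, the times $T_u$ and $T_v$ are almost surely finite and distinct, so $\Prob(T_v<T_u)+\Prob(T_u<T_v)=1$. Average over all such pairs, and pass to the mirror image if necessary. We obtain a node $u\in W'_r$ with
\[
\sum_{v\in W_r}\Prob(T_v<T_u)\ge\frac{r^2}2 .
\]

Select the sorties that start before time $T_u$. Their expected number is at most $\E T_u$. They also end before $T_u$, because $u$ lies to the left of the source. Hence $\|p\|\le\E T_u\le\rho(4r+16r^2)\le20\rho r^2$. By Assertion~\ref{as:visits}, $F\ge c_1r^2/2$ on $[s,2s]$. Assertion~\ref{as:main} gives $c_1r^2/8\le400\rho r^2/M$, a contradiction.
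\end{proof}

\subsection{A Tight Lower Bound with Communication near the Source}

\begin{theorem}\label{thm:low-sup}
Let $2\le\rho\le N^{1/30}$. Suppose that a supervised algorithm with an $\ell$-bit automaton is weakly $\rho$-competitive for all $N^{2/5}\le k\le N$. Then the automaton has $\Omega(\Lambda/\log\rho)$ states.
\end{theorem}
\begin{proof}
Let $\Phi=\rho$ and $\beta=1-1/N$, so that we are in situation (II). The set $\cG$ depends neither on $k$ nor on the supervisor. Choose $s$ for $\cG$ as in $(**)$, let $r=r(s)$, and run the algorithm with $k=k(s)$ agents.

Select all sorties of all agents. Then $\|p\|\le kN\le128\rho r^2$. By $(*)$ and Assertion~\ref{as:visits}, $F\ge c_1r^2/2$ on $[s,2s]$. Assertion~\ref{as:main} gives $c_1r^2/8\le2560\rho r^2/M$, a contradiction.
\end{proof}

\section{Conclusion and Discussion}

The three tight bounds have the same explanation. To lose at most a factor $\rho$ against an agent with unlimited memory, an automaton needs about $\log N/\log\rho$ distance scales. Each scale costs about $1+\log N/\ell$ states, and these costs add up. For $\ell$-bit automata, coordination near the source removes the logarithmic penalty of~\cite{FKLS12} but leaves this requirement unchanged.

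For the program of inferring memory from search times~\cite{FK17}, Theorem~\ref{thm:low-sup} weakens what has to be observed. With $\ell=\infty$ it assumes nothing about the probabilities that an animal uses or about what happens in the nest, and it turns median times within a factor $N^\epsilon$ of optimal into a bound of $\Omega(1/\epsilon)$ states. Our constants, however, are too weak for use at realistic sizes.

The lower bounds rely on the absence of a clock and of positional cues far from the source. It would be interesting to know how much memory such cues can replace. We have also measured competitiveness by one number for the whole range $k\le N$. We have not determined the memory needed for the finer guarantee $O(\log^{1+\epsilon}k)$ of~\cite{FKLS12}.

\appendix
\begin{center}
\textbf{\large APPENDIX}
\end{center}

\section{Proof of Assertion~\ref{as:home}}

Suppose the assertion fails. Then the Markov chain of states has a reachable recurrent class $C$ in which the home action is never used. Let $v$ be the mean horizontal displacement per step under the stationary distribution of $C$. By symmetry we may assume that $v\ge0$. Let $u=(-N,0)$. With positive probability the agent enters $C$ within $S$ steps, and hence without leaving the strip $|x|\le S$.

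If every cycle of transitions in $C$ has horizontal displacement zero, then on this event the agent stays in the strip $|x|\le2S$ forever. It never visits $u$, which is a contradiction.

Otherwise, some simple cycle has non-zero displacement. The stationary flow is a circulation that is positive on every transition of $C$. It is therefore a combination of all the simple cycles with positive coefficients. Since $v\ge0$, some simple cycle has positive displacement. By going to this cycle and repeating it, the agent can reach a column $x$ as large as we like, with positive probability and without passing to the left of column $-3S$. Condition on such an initial run, which has not visited $u$.

Let $\nu$ be the number of further steps until $u$ is visited. The number of moves among these steps has finite mean, by hypothesis. Since $C$ contains a move, the expected number of steps until the next move is bounded over the states of $C$. Thus $\E\nu<\infty$.

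Let $x_i$ and $q_i$ be the column and the state after $i$ further steps. The Poisson equation of the finite irreducible chain on $C$ provides a function $\psi:C\to\mathbb{R}$, independent of $x$, such that $x_i+\psi(q_i)-vi$ is a martingale with bounded increments. Optional stopping at $\nu$ gives
\[
-N\ge x-2\max|\psi|+v\,\E\nu\ge x-2\max|\psi|.
\]
This is false for large $x$.
\qed

\end{document}
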